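\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\renewcommand{\P}{\mathbb P}

\title{Hiring and firing -- a short proof of equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the signaling game of Ekstr\"om and Tolonen-Weckstr\"om, an employee with one of two privately known capacities claims one of two salaries, and an employer who observes noisy revenues decides when to fire. Those authors found an explicit perfect Bayesian equilibrium when the low salary is positive and at most the low capacity, and the high salary lies strictly between the two capacities. We give a short proof of their theorem under the same assumptions. The optimality conditions of both players follow from one exponential martingale and the fact that a convex function lies above its tangent. The proof uses no filtering equation, no It\^o formula and no differential equation.
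\end{abstract}

\section{Introduction}\label{intro}

A job candidate who asks for a high salary earns more while employed, but is more likely to be dismissed after a run of poor results. The request also tells the employer something about the candidate's ability. Ekstr\"om and Tolonen-Weckstr\"om \cite{ET} capture both effects in the following game.
\begin{itemize}
\item[(i)] Nature draws a capacity $\mu\in\{\mu_0,\mu_1\}$ and shows it only to the employee (Player~1).
\item[(ii)] Player~1 claims a salary $C\in\{c_0,c_1\}$, possibly at random.
\item[(iii)] The employer (Player~2) sees $C$, watches a Brownian revenue process with drift $\mu$, and chooses when, if ever, to end the employment.
\item[(iv)] Until then, Player~1 collects the salary and Player~2 keeps the rest of the revenue.
\end{itemize}
Their main result, \cite[Theorem~7]{ET}, gives an explicit {\em perfect Bayesian equilibrium} (PBE) when $0<c_0\leq\mu_0<c_1<\mu_1$. The strong type claims $c_1$, the weak type imitates with a certain probability, and an employee on the high salary is fired when the posterior probability of the strong type falls to a threshold. Our aim is to prove this theorem more simply.

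The model belongs to the literature on job market signaling that begins with \cite{S}; for signaling followed by employer learning, see also \cite{AP}. Once the claim has been made, the employer faces a one-armed bandit problem with a two-point prior, of the kind solved in \cite{BH} and \cite{CS}.

The proof in \cite{ET} is based on the filtering equation for the posterior. The employer's payoff is rewritten with It\^o's formula, a free-boundary problem is solved by smooth fit, and the solution is verified by a second application of It\^o's formula. The payoff of the weak type is then obtained from another boundary value problem, and the strong type is handled by comparison with the weak type.

The tools we use instead are classical. The first is a change of measure to the law of the weak type. It is developed for general stopping problems with a hidden two-valued state in \cite{EW}, where one example is a single-agent hiring problem. In the present game it turns the employer's problem into a perpetual put on the likelihood ratio. The second is the idea of Beibel and Lerche \cite{BL} of bounding a discounted reward by a positive martingale that touches it at the optimal time. For an earlier martingale treatment of perpetual options, see \cite{GS}. Lemma~\ref{key} below is an instance of these ideas, and it is proved in full.

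What we add is the observation that this one lemma settles the whole game. Every payoff depends on a firing time only through its expected discount factors under the two types. The lemma computes these two numbers for threshold rules, which gives the payoffs of both types of employee. It also gives a linear inequality between them for arbitrary rules, which is the employer's optimality condition. No value function has to be constructed, and the threshold is found by matching two coefficients.

Section~\ref{sec2} states the game, Section~\ref{sec3} proves the lemma, and Section~\ref{sec4} deduces the theorem. Section~\ref{sec5}, which is not needed for the theorem, draws two further consequences. One of them concerns a question on mixed equilibria raised in \cite{ET}.

\section{Set-up}\label{sec2}

We follow the formulation in \cite{ET}. Fix constants $\mu_0<\mu_1$, $0<c_0<c_1$, $\sigma>0$, $r>0$ and $p\in(0,1)$. The revenue process is
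\[X_t=\mu t+\sigma W_t,\]
where $W$ is a standard Brownian motion, and $\mu$ is independent of $W$ and equals $\mu_1$ with probability $p$ and $\mu_0$ otherwise. Write $\P_i=\P(\,\cdot\mid\mu=\mu_i)$ for $i=0,1$, and $\P_\pi=(1-\pi)\P_0+\pi\P_1$ for $\pi\in[0,1]$. Let $(\F^X_t)_{t\geq0}$ be the augmented filtration of $X$, and let $\mathcal T^X$ be the set of its stopping times with values in $[0,\infty]$.

Player~1 chooses $a=(a_0,a_1)\in[0,1]^2$, where $a_i$ is the probability that type $\mu_i$ claims $c_1$. Player~2 chooses $\tau=(\tau_0,\tau_1)\in\mathcal T^X\times\mathcal T^X$, where $\tau_j$ is the firing time after the claim $c_j$. A belief system is a pair $\Pi_0=(\Pi_0^0,\Pi_0^1)\in[0,1]^2$, where $\Pi_0^j$ is the probability given to the strong type after the claim $c_j$. The payoff of type $\mu_i$, and that of Player~2 after the claim $c_j$, are
\begin{align*}
J_1^i(a,\tau)&=(1-a_i)\,\E_i\left[\int_0^{\tau_0}e^{-rt}c_0\,dt\right]+a_i\,\E_i\left[\int_0^{\tau_1}e^{-rt}c_1\,dt\right],\\
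J_2^j(\tau,\Pi_0)&=\E_{\Pi_0^j}\left[\int_0^{\tau_j}e^{-rt}(\mu-c_j)\,dt\right].
\end{align*}

\begin{definition}
A triplet $(a^*,\tau^*,\Pi_0)$ is a PBE if it has the following two properties.
\begin{itemize}
\item[\normalfont(A)] {\normalfont Rationality:} $a^*$ maximizes $J_1^i(\,\cdot\,,\tau^*)$ for $i=0,1$, and $\tau^*$ maximizes $J_2^j(\,\cdot\,,\Pi_0)$ for $j=0,1$.
\item[\normalfont(B)] {\normalfont Bayesian updating:} each of the identities
\[\Pi_0^0=\frac{p(1-a_1^*)}{p(1-a_1^*)+(1-p)(1-a_0^*)},\qquad
\Pi_0^1=\frac{pa_1^*}{pa_1^*+(1-p)a_0^*}\]
holds whenever its denominator is positive.
\end{itemize}
A PBE is pooling if $a_0^*=a_1^*\in\{0,1\}$, and semi-separating if exactly one of $a_0^*,a_1^*$ lies in $(0,1)$.
\end{definition}

For $\rho\in\mathcal T^X$, define the {\em expected discount factors}
\[D_i(\rho):=\E_i[e^{-r\rho}],\qquad i=0,1,\]
with $e^{-\infty}=0$. Evaluating the time integrals gives
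\begin{align}
rJ_1^i(a,\tau)&=(1-a_i)\,c_0\,(1-D_i(\tau_0))+a_i\,c_1\,(1-D_i(\tau_1)),\label{J1}\\
rJ_2^j(\tau,\Pi_0)&=(1-\Pi_0^j)(\mu_0-c_j)(1-D_0(\tau_j))+\Pi_0^j(\mu_1-c_j)(1-D_1(\tau_j)).\label{J2}
\end{align}

\section{The likelihood ratio}\label{sec3}

Let $\omega:=(\mu_1-\mu_0)/\sigma$ and
\[L_t:=\exp\left(\frac{\omega}{\sigma}(X_t-\mu_0t)-\frac{\omega^2}{2}t\right).\]
Under $\P_0$, the process $W_t=(X_t-\mu_0t)/\sigma$ is an $(\F_t^X)$-Brownian motion, and $L_t=e^{\omega W_t-\omega^2t/2}$ is a martingale. The Cameron--Martin formula for a constant drift (see \cite[Section~3.5]{KS}) states that $d\P_1=L_t\,d\P_0$ on $\F_t^X$ for each finite $t$. The augmentation does not affect this, since $\P$-null sets are null under both measures.

We use the formula in two ways. First, by Bayes' rule, the continuous version of the posterior $\tilde\Pi^\pi_t:=\P_\pi(\mu=\mu_1\mid\F_t^X)$ satisfies
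\begin{equation}\label{bayes}
\frac{\tilde\Pi_t^\pi}{1-\tilde\Pi_t^\pi}=\frac{\pi}{1-\pi}\,L_t,\qquad \pi\in(0,1).
\end{equation}
Second, for $\rho\in\mathcal T^X$, optional sampling at $\rho\wedge t$ gives
\[\E_1[e^{-r\rho};\rho\leq t]=\E_0[e^{-r\rho}L_t;\rho\leq t]=\E_0[e^{-r\rho}L_\rho;\rho\leq t].\]
By monotone convergence we obtain Wald's likelihood ratio identity in the form
\begin{equation}\label{wald}
D_1(\rho)=\E_0[e^{-r\rho}L_\rho;\rho<\infty].
\end{equation}

Let $\gamma$ (called $\gamma_1$ in \cite{ET}) be the negative root of
\begin{equation}\label{quadratic}
\gamma^2-\gamma=2r/\omega^2.
\end{equation}

\begin{lemma}\label{key}
Let $z\geq1$ and $T_z:=\inf\{t\geq0:zL_t\leq1\}$. Then
\begin{equation}\label{hit}
D_0(T_z)=z^\gamma,\qquad D_1(T_z)=z^{\gamma-1}.
\end{equation}
Moreover, every $\rho\in\mathcal T^X$ satisfies
\begin{equation}\label{line}
(1-\gamma)D_0(\rho)+\gamma zD_1(\rho)\leq z^\gamma,
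\end{equation}
with equality for $\rho=T_z$.
\end{lemma}

\begin{proof}
Work under $\P_0$. By \eqref{quadratic},
\[M_t:=e^{-rt}(zL_t)^\gamma=z^\gamma e^{\gamma\omega W_t-\gamma^2\omega^2t/2},\]
so $M$ is a positive martingale, and $\E_0[M_{\rho\wedge t}]=z^\gamma$ for all $\rho\in\mathcal T^X$ and $t\geq0$. Up to time $T_z$ we have $M_t\leq e^{-rt}$, and $zL_{T_z}=1$ on $\{T_z<\infty\}$ by continuity. Hence $M_{T_z\wedge t}\to e^{-rT_z}$ boundedly as $t\to\infty$, whether or not $T_z$ is finite. Thus $D_0(T_z)=z^\gamma$, and \eqref{wald} gives $D_1(T_z)=D_0(T_z)/z$.

The convex function $x\mapsto x^\gamma$ lies above its tangent at $1$, that is, $1-\gamma+\gamma x\leq x^\gamma$ for $x>0$. Using \eqref{wald}, this inequality and Fatou's lemma, in that order, we get
\begin{equation}\label{chain}
\begin{aligned}
(1-\gamma)D_0(\rho)+\gamma zD_1(\rho)&=\E_0\left[e^{-r\rho}(1-\gamma+\gamma zL_\rho);\rho<\infty\right]\\
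&\leq\E_0[M_\rho;\rho<\infty]\leq z^\gamma.
\end{aligned}
\end{equation}
Equality for $\rho=T_z$ follows from \eqref{hit}.
\end{proof}

\section{The equilibrium}\label{sec4}

Throughout this section we assume, as in \cite{ET}, that
\begin{equation}\label{ass}
0<c_0\leq\mu_0<c_1<\mu_1.
\end{equation}
We apply \eqref{line} to the employer and \eqref{hit} to the employee, and then combine the two.

\subsection{The employer's perspective}\label{employer}

Suppose that $c_1$ has been claimed and that the belief is $\Pi_0^1=\pi\in(0,1)$. By \eqref{J2}, Player~2 seeks to maximize
\[(1-\pi)(c_1-\mu_0)D_0(\tau_1)-\pi(\mu_1-c_1)D_1(\tau_1).\]
This is a positive multiple of $(1-\gamma)D_0(\tau_1)+\gamma z(\pi)D_1(\tau_1)$, where
\begin{equation}\label{z}
z(\pi):=\frac{\pi}{1-\pi}\cdot\frac{(1-\gamma)(\mu_1-c_1)}{-\gamma(c_1-\mu_0)}.
\end{equation}
The function $z(\cdot)$ increases from $0$ to $\infty$ on $(0,1)$. It equals $1$ at
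\begin{equation}\label{b}
b:=\frac{-\gamma(c_1-\mu_0)}{\mu_1-c_1-\gamma(\mu_1-\mu_0)},
\end{equation}
so that $z(\pi)=\frac{\pi(1-b)}{(1-\pi)b}$. By Lemma~\ref{key}, $T_{z(\pi)}$ is an optimal firing time for every $\pi\in[b,1)$. Since $z(\pi)L_t=z(\tilde\Pi_t^\pi)$ by \eqref{bayes}, this time is
\begin{equation}\label{threshold}
T_{z(\pi)}=\inf\{t\geq0:\tilde\Pi_t^\pi\leq b\}.
\end{equation}

\subsection{The employee's perspective}\label{employee}

Suppose that Player~2 uses $\tau=(\infty,T_{z(\pi)})$ with $\pi\in[b,1)$. By \eqref{J1} and \eqref{hit},
\begin{equation}\label{gain}
rJ_1^i(a,\tau)=c_0+a_i\,g_i(\pi),\qquad\text{where}\quad g_i(\pi):=c_1-c_0-c_1z(\pi)^{\gamma-i}.
\end{equation}
We have $g_1(\pi)\geq g_0(\pi)$ because $z(\pi)\geq1$. The function $g_0$ is increasing, and it vanishes where $z(\pi)=(1-c_0/c_1)^{1/\gamma}>1$, that is, at
\begin{equation}\label{phat}
\hat p:=\frac{b(1-c_0/c_1)^{1/\gamma}}{1-b+b(1-c_0/c_1)^{1/\gamma}}\in(b,1).
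\end{equation}

\subsection{Verification of equilibrium}\label{verification}

With $b$ and $\hat p$ as in \eqref{b} and \eqref{phat}, the triplet of \cite{ET} is
\[a^*=(a_0^*,1),\qquad
\tau^*=\Big(\infty,\ \inf\{t\geq0:\tilde\Pi_t^{\hat p\vee p}\leq b\}\Big),\qquad
\Pi_0=(0,\hat p\vee p),\]
where
\[a_0^*=\frac{z(p)}{z(\hat p\vee p)}=
\begin{cases}
\dfrac{p(1-b)}{(1-p)b(1-c_0/c_1)^{1/\gamma}} & \text{if } p<\hat p,\\[3mm]
1 & \text{if } p\geq\hat p.
\end{cases}\]

\begin{theorem}[Ekstr\"om and Tolonen-Weckstr\"om]\label{main}
Under \eqref{ass}, the triplet $(a^*,\tau^*,\Pi_0)$ is a PBE. It is semi-separating when $p<\hat p$ and pooling when $p\geq\hat p$.
\end{theorem}

\begin{proof}
Put $\pi=\hat p\vee p\in(b,1)$, so that $\tau^*=(\infty,T_{z(\pi)})$ by \eqref{threshold}.

\medskip\noindent
{\bf Bayesian updating.} After the claim $c_1$, Bayes' rule gives the strong type the odds
\[\frac{p}{(1-p)a_0^*}=\frac{p}{1-p}\cdot\frac{z(\pi)}{z(p)}=\frac{\pi}{1-\pi},\]
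in agreement with $\Pi_0^1=\pi$. The strong type never claims $c_0$, so $\Pi_0^0=0$ also satisfies (B).

\medskip\noindent
{\bf Optimality of $\tau^*$.} After the claim $c_0$ the running reward $\mu-c_0$ is non-negative, so $\tau_0^*=\infty$ is optimal. The optimality of $\tau_1^*$ was shown in Subsection~\ref{employer}.

\medskip\noindent
{\bf Optimality of $a^*$.} We have $g_1(\pi)\geq g_0(\pi)\geq g_0(\hat p)=0$, so by \eqref{gain} the choice $a_i=1$ is optimal for both types. If $p<\hat p$, then $g_0(\pi)=0$, and every $a_0$ is optimal for the weak type. Hence $a^*$ is optimal in both cases.

\medskip\noindent
Finally, $a_0^*\in(0,1)$ if $p<\hat p$, and $a^*=(1,1)$ otherwise.
\end{proof}

\section{Extensions}\label{sec5}

The case of equality in Lemma~\ref{key} gives some further information about the game.

\subsection{Uniqueness of the firing time}

Subsection~\ref{employer} used only the inequalities $\mu_0<c_1<\mu_1$, so it applies to any salary between the two capacities.

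\begin{proposition}\label{unique}
Let the salary be $c\in(\mu_0,\mu_1)$ and the belief $\pi\in(0,1)$, and define $z$ by \eqref{z} with $c$ in place of $c_1$. Then $T_{z\vee1}$ is the almost surely unique optimal firing time.
\end{proposition}

\begin{proof}
Two stopping times $\rho,\rho'$ differ exactly on the union, over rational $t\geq0$, of the events $\{\rho\leq t\}\triangle\{\rho'\leq t\}\in\F_t^X$. As $\P_0$ and $\P_1$ are equivalent on each $\F_t^X$, it is enough to prove uniqueness under one of them.

Let $z\geq1$ and let $\rho$ be optimal, so that equality holds throughout \eqref{chain}. By strict convexity, $zL_\rho=1$ holds $\P_0$-a.s.\ on $\{\rho<\infty\}$. Hence $\rho\geq T_z$ $\P_0$-a.s., and $zD_1(\rho)=D_0(\rho)$ by \eqref{wald}. Equality in \eqref{line} now reads $D_0(\rho)=z^\gamma=D_0(T_z)$, which forces $\rho=T_z$ $\P_0$-a.s.

If $z<1$, write the objective as
\[\big[(1-\gamma)D_0(\rho)+\gamma D_1(\rho)\big]+\gamma(z-1)D_1(\rho).\]
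The first term is maximized by $T_1=0$, by Lemma~\ref{key}. Since $\gamma(z-1)>0$, the second is maximized exactly when $\rho=0$ $\P_1$-a.s.
\end{proof}

\subsection{Both salaries above the low capacity}

For the ordering $\mu_0<c_0<c_1<\mu_1$, it is asked in \cite[Remark~9]{ET} whether one can mix between pooling at $c_0$ and pooling at $c_1$. We read this as asking for a PBE in which both types randomize. Such a PBE is possible only if nobody is hired.

\begin{proposition}
Assume that $c_0>0$ and $\mu_0<c_0<c_1<\mu_1$. If $(a,\tau,\Pi_0)$ is a PBE with $a_0,a_1\in(0,1)$, then $\tau_0=\tau_1=0$ almost surely.
\end{proposition}

\begin{proof}
By (B), both beliefs lie in $(0,1)$, so Proposition~\ref{unique} gives $\tau_j=T_{z_j}$ a.s.\ for some $z_j\geq1$. Put $x_j=z_j^\gamma\in(0,1]$ and $\kappa=1-1/\gamma>1$. By \eqref{hit}, $D_0(\tau_j)=x_j$ and $D_1(\tau_j)=x_j^\kappa$. Both types must be indifferent between the claims, so \eqref{J1} gives
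\[c_0(1-x_0)=c_1(1-x_1),\qquad c_0(1-x_0^\kappa)=c_1(1-x_1^\kappa).\]
Suppose that the two sides of the first equation are positive. Then $x_0<x_1<1$. Dividing the second equation by the first shows that the chords of $x\mapsto x^\kappa$ over $[x_0,1]$ and $[x_1,1]$ have the same slope, which contradicts strict convexity. Hence $x_0=x_1=1$, and both firing times equal $T_1=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP}
Al\'os-Ferrer, C. and Prat, J.
Job market signaling and employer learning.
{\em J. Econom. Theory} 147 (2012), no. 5, 1787--1817.

\bibitem{BL}
Beibel, M. and Lerche, H. R.
A new look at optimal stopping problems related to mathematical finance.
{\em Statist. Sinica} 7 (1997), no. 1, 93--108.

\bibitem{BH}
Bolton, P. and Harris, C.
Strategic experimentation.
{\em Econometrica} 67 (1999), no. 2, 349--374.

\bibitem{CS}
Cohen, A. and Solan, E.
Bandit problems with L\'evy processes.
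{\em Math. Oper. Res.} 38 (2013), no. 1, 92--107.

\bibitem{ET}
Ekstr\"om, E. and Tolonen-Weckstr\"om, T.
Hiring and firing -- a signaling game.
arXiv:2406.17380 (2024). All references in the text are to this version.

\bibitem{EW}
Ekstr\"om, E. and Wang, Y.
Stopping problems with an unknown state.
arXiv:2206.10973 (2022).

\bibitem{GS}
Gerber, H. U. and Shiu, E. S. W.
Martingale approach to pricing perpetual American options.
{\em ASTIN Bull.} 24 (1994), 195--220.

\bibitem{KS}
Karatzas, I. and Shreve, S.
{\em Brownian motion and stochastic calculus.} Second edition.
Graduate Texts in Mathematics, 113. Springer-Verlag, New York, 1991.

\bibitem{S}
Spence, M.
Job market signaling.
{\em Quarterly Journal of Economics} 87 (1973), no. 3, 355--374.

\end{thebibliography}
\end{document}
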